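\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\hop}{\mathsf{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\title{\bf Overlapping Spectral Lines in Slow-Sampled System Identification: Line Counts, Input Conditions, and Generic Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

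\begin{document}
\maketitle

\begin{abstract}
When the response of a continuous-time system to a multisine is sampled slowly, several input frequencies can land on one spectral line. This paper determines how many lines are then needed to identify a stable single-input single-output rational model of known orders with $n_\theta$ coefficients, from steady-state data and an input with nonzero offset. For every frequency pattern with overlap, identifiability holds for almost all systems, amplitudes and phases if and only if at least $n_\theta+1$ distinct lines remain. The same count suffices for almost all systems under \emph{every} choice of phases and nonzero amplitudes, provided that the relative degree plus the number of lines free of overlap is at least three. One case of the latter statement, the second-order all-pole model observed on four lines, is left open. The bound three cannot be lowered to two, however many lines are available. Under these conditions and with i.i.d.\ noise, the prediction error method over all stable models is strongly consistent and asymptotically normal for almost all systems.
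\end{abstract}

\noindent\textbf{\textit{Index terms---}}Continuous-time system identification; Aliasing; Identifiability; Prediction error method.

\section{Introduction}
\label{sec:intro}

Sampling with period $h$ merges frequencies that differ by a multiple of $2\pi/h$. For a known multisine input this need not destroy information. As long as each input frequency keeps a spectral line of its own, the frequency response can be read off even above the Nyquist frequency. If several frequencies share a line, only a weighted sum of their frequency responses is observed, and any separation must come from the model structure.

Nonparametric methods beyond the Nyquist frequency either avoid such overlap by input design \cite{ehrlich} or resolve it through smoothness of the frequency response \cite{vanharen}. Gonz\'alez, van Haren, Oomen and Rojas \cite{source} showed that absence of overlap is necessary and sufficient for the least-squares frequency response estimator to be well defined and unbiased. A finite-sample multivariable theory built on the non-overlap assumption was developed in \cite{mimo}.

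For parametric models, the consistency theorem in \cite[Sec.~IV]{source} allows overlap. Its hypothesis is an identifiability condition: no other model may produce the same sampled output. To check it, \cite{source} proposes comparing the number of parameters $n_\theta$ with the number of spectral lines. If only lines free of overlap are counted, this rule follows from rational interpolation, but it does not cover the parametric example of \cite{source}. If all distinct lines are counted, as is done in that example, the rule is unproved, and we show that it is off by one.

Related counts are known in algebraic geometry. A point on a variety of dimension $n_\theta$ is determined by $n_\theta+1$ generic linear measurements \cite{acs}, also when these are drawn from one irreducible family not contained in a hyperplane \cite{special}. For analytic models, $2n_\theta+1$ generic experiments separate all distinguishable pairs of parameters \cite{sontag}. Aliased measurements are not generic in these senses. They have fixed, disjoint supports, and nothing is left to randomize once the input has been chosen. The closest result for fixed measurements is the uniqueness of the secant space through a general point of a proper secant variety of a curve \cite{cc1,cc2}. Through partial fractions it applies to models of relative degree at most one. Models of higher relative degree form a proper subvariety of the secant variety, on which a statement about general points gives no information.

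This paper replaces the identifiability hypothesis of \cite{source} by conditions that can be checked by counting. The results concern stable single-input single-output rational models of known orders, steady-state data, and multisines with nonzero offset.

\begin{enumerate}[label=C\arabic*]
\item\label{c1} For i.i.d.\ noise, we show that identifiability and a full-rank Jacobian imply strong consistency and asymptotic normality of the prediction error method over the noncompact set of all stable models, outside a null set of true systems.
\item\label{c2} For every sampling period and frequency set, we find the exact number of lines needed for identifiability of almost all systems under almost all amplitudes and phases. It is $n_\theta$ without overlap and $n_\theta+1$ with overlap.
\item\label{c3} As our main result, we prove that $n_\theta+1$ lines identify almost all systems under \emph{every} choice of phases and nonzero amplitudes, if the relative degree plus the number of lines free of overlap is at least three. The only case not covered is the second-order all-pole model with exactly four lines. For relative degree at least three, all lines may therefore overlap. An explicit input shows that three cannot be replaced by two.
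\end{enumerate}

Section~\ref{sec:problem} describes the setting, and Section~\ref{sec:ls} reduces consistency to identifiability. Sections~\ref{sec:count} and~\ref{sec:every} establish Contributions~\ref{c2} and~\ref{c3}. Examples follow in Section~\ref{sec:examples}, and conclusions in Section~\ref{sec:conclusions}.

\textit{Notation}: Vectors and matrices are bold, and $(\cdot)^\hop$ is the conjugate transpose. The space of complex polynomials of degree at most $k$ is $\Pol_k$, with $\Pol_k=\{0\}$ for $k<0$, and $\Pol_k/A=\{S/A:S\in\Pol_k\}$. A prime denotes a derivative. ``Generic'' means outside a proper algebraic subset, and ``almost every'' refers to Lebesgue measure. A M\"obius map is a rational function of degree one.

\section{Problem formulation}
\label{sec:problem}

Fix integers $n\ge1$ and $0\le m\le n$, and consider the models
\begin{equation}
G(s,\bt)=\frac{B(s)}{A(s)},\qquad A\text{ monic of degree }n,\quad \deg B\le m .
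\end{equation}
The vector $\bt\in\R^{n_\theta}$, $n_\theta=n+m+1$, holds the free coefficients, and $\nu=n-m$ is the relative degree of the model structure. Let $\Theta$ be the open set on which $A$ is Hurwitz, and $\Theta_*\subset\Theta$ the open subset of full measure on which $A$ and $B$ are coprime. The true system is $G(s,\bt_0)$ with $\bt_0\in\Theta_*$.

As in \cite{source}, the input is the known multisine
\begin{equation}
u(t)=a_0+\sum_{\ell=1}^M a_\ell\cos(\omega_\ell t+\phi_\ell)=\sum_{\xi\in\Xi}c_\xi e^{\xi t},\qquad \Xi=\{0,\pm\ii\omega_1,\dots,\pm\ii\omega_M\},
\end{equation}
with distinct positive frequencies and nonzero $a_0,\dots,a_M$. We call the elements of $\Xi$ \emph{nodes}. Choosing amplitudes and phases amounts to choosing $\bc=(c_\xi)$ with $c_{\bar\xi}=\bar c_\xi\neq0$. These \emph{admissible} vectors form an open subset of a real vector space of dimension $2M+1$. The data are
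\begin{equation}
y(kh)=\hat y(kh,\bt_0)+v(kh),\qquad \hat y(kh,\bt)=\sum_{\xi\in\Xi}c_\xi G(\xi,\bt)e^{\xi kh},\qquad k=1,\dots,N,
\end{equation}
where $v$ is i.i.d.\ with zero mean and variance $\sigma^2\in(0,\infty)$. The period $h>0$ is arbitrary. The prediction error estimator $\hat\bt_N$ is a measurable minimizer of
\begin{equation}
V_N(\bt)=\sum_{k=1}^N\big(y(kh)-\hat y(kh,\bt)\big)^2 .
\end{equation}

Let $z_1,\dots,z_r$ be the distinct values of $e^{\xi h}$, $\xi\in\Xi$, which we call \emph{lines}. They partition $\Xi$ into the classes $\Cl_q=\{\xi:e^{\xi h}=z_q\}$. A node that is alone in its class is \emph{isolated}, and $r_1$ denotes the number of isolated nodes. The non-overlap assumption of \cite{source} is the case $r_1=r$. We seek conditions on $r$, $r_1$, $m$ and $n$ under which $\hat\bt_N$ converges to $\bt_0$.

\begin{remark}
\label{rem:facts}
The proofs use the following standard facts on semialgebraic sets \cite{bcr,vdd}. Closures and projections are semialgebraic, and $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$. Semialgebraic maps do not raise dimension. If all fibres have dimension at most $k$, the dimension drops by at most $k$. A semialgebraic subset of $\R^k$ is null if its dimension is below $k$, and has interior points otherwise. A semialgebraic relation whose domain has interior points admits, on some nonempty open set, a selection that is real analytic and algebraic.

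We also use that the complement in $\C^k$ of an algebraic set of codimension at least two is simply connected, and that holomorphic functions on this complement extend to $\C^k$.
\end{remark}

\section{A least-squares estimate for the aliased lines}
\label{sec:ls}

For a function $H$ that is finite on $\Xi$, define
\begin{equation}
L_q(H)=\sum_{\xi\in\Cl_q}c_\xi H(\xi),\qquad \bL(H)=[L_1(H),\dots,L_r(H)]^\top,\qquad \bF(\bt)=\bL\big(G(\cdot,\bt)\big),
\end{equation}
and let $\bJ=\partial\bF/\partial\bt^\top$. Then $\hat y(kh,\bt)=\sum_qF_q(\bt)z_q^k$. Conjugate classes give conjugate entries, so $\bF$ maps $\Theta$ into a real space of dimension $r$, and the real and complex ranks of $\bJ$ agree.

We call $\bt_0$ \emph{identifiable} if
\begin{equation}
\label{eq:ident}
\bt\in\Theta,\quad\bF(\bt)=\bF(\bt_0)\quad\Longrightarrow\quad\bt=\bt_0 ,
\end{equation}
and \emph{regular} if, in addition, $\bJ(\bt_0)$ has full column rank. The time average of $(\hat y(kh,\bt)-\hat y(kh,\bt_0))^2$ equals $\|\bF(\bt)-\bF(\bt_0)\|^2$. Hence \eqref{eq:ident} is the hypothesis of the consistency theorem in \cite{source}. If it fails, two stable models generate data with the same distribution, and no estimator is consistent at both.

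\subsection{Statistical properties of the prediction error estimator}

The proof in \cite{source} uses a uniform convergence lemma for compact parameter sets \cite[Lemma~8.2]{ljung}. On all of $\Theta$ one must also exclude minimizers that drift to the stability boundary or to infinity. Theorem~\ref{thm:stat}, which is Contribution~\ref{c1}, does so.

\begin{theorem}
\label{thm:stat}
Fix the input and $h$.
\begin{enumerate}[label=(\alph*)]
\item If $\bt_0$ is identifiable and $V_N$ is minimized over a compact subset of $\Theta$ containing $\bt_0$, then $\hat\bt_N\to\bt_0$ with probability 1.
\item There is a null set $\mathcal E\subset\Theta$ such that, for every regular $\bt_0\notin\mathcal E$, with probability 1 the minimum of $V_N$ over $\Theta$ is attained for all large $N$, and $\hat\bt_N\to\bt_0$.
\item In either case, if $\bt_0$ is regular and interior to the search set, then in distribution
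\begin{equation}
\label{eq:clt}
\sqrt N(\hat\bt_N-\bt_0)\to\mathcal N\big(\mathbf 0,\sigma^2[\bJ(\bt_0)^\hop\bJ(\bt_0)]^{-1}\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbf Z_N$ be the $N\times r$ matrix with entries $z_q^k$, and let $\mathbf v$ stack the noise samples. Summing geometric series gives $\mathbf R_N:=\mathbf Z_N^\hop\mathbf Z_N/N\to\mathbf I$. The least-squares estimate of the line amplitudes is
\[
\hat\bF_N=\bF(\bt_0)+\mathbf R_N^{-1}\mathbf Z_N^\hop\mathbf v/N ,
\]
and it tends to $\bF(\bt_0)$ with probability 1 by Kolmogorov's strong law. Up to a term independent of $\bt$, we have $V_N(\bt)=N\|\mathbf R_N^{1/2}(\bF(\bt)-\hat\bF_N)\|^2$. Thus $V_N(\bt)\le V_N(\bt_0)$ implies
\[
\|\mathbf R_N^{1/2}(\bF(\bt)-\bF(\bt_0))\|\le2\|\mathbf R_N^{1/2}(\hat\bF_N-\bF(\bt_0))\|\to0 .
\]
It is therefore enough to prove, for sequences in the search set, that
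\begin{equation}
\label{eq:sep}
\bF(\bt_k)\to\bF(\bt_0)\quad\Longrightarrow\quad\bt_k\to\bt_0 .
\end{equation}
Indeed, the sets $\{V_N\le V_N(\bt_0)\}$ then shrink to $\bt_0$, which gives both existence and convergence of minimizers. In case (a), \eqref{eq:sep} follows from compactness and \eqref{eq:ident}.

For (b), let $\Gamma=\{(\bt/(1+\|\bt\|),\bF(\bt)):\bt\in\Theta\}$, and let $Y$ be the projection of $\overline\Gamma\setminus\Gamma$ on the second component. Then $\dim Y<n_\theta$. Let $\mathcal E$ be the set of regular points mapped into $Y$. It is semialgebraic and $\bF$ is injective on it, so it is null. Suppose that $\bt_0\notin\mathcal E$ is regular and $\bF(\bt_k)\to\bF(\bt_0)$. The corresponding sequence in $\Gamma$ is bounded, and its limit points lie in $\Gamma$ because $\bF(\bt_0)\notin Y$. Now \eqref{eq:ident} yields \eqref{eq:sep}.

For (c), write $\bJ_0=\bJ(\bt_0)$. For large $N$, stationarity gives $\mathrm{Re}\{\bJ(\hat\bt_N)^\hop\mathbf R_N(\bF(\hat\bt_N)-\hat\bF_N)\}=\mathbf 0$. Insert $\bF(\hat\bt_N)-\bF(\bt_0)=(\bJ_0+o(1))(\hat\bt_N-\bt_0)$. Since $\mathbf Z_N^\hop\mathbf v/\sqrt N$ has bounded second moments,
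\[
\sqrt N(\hat\bt_N-\bt_0)=(\bJ_0^\hop\bJ_0)^{-1}(\mathbf Z_N\bJ_0)^\hop\mathbf v/\sqrt N+o_P(1).
\]
The matrix $\mathbf Z_N\bJ_0$ is real with bounded entries, so the Lindeberg central limit theorem gives \eqref{eq:clt}.
\end{proof}

\subsection{Polynomial interpretation}

Let $\bt_0$ have coprime polynomials $A_0,B_0$, real or complex, and associate with $\bt$ the polynomial
\begin{equation}
\label{eq:Q}
Q=BA_0-B_0A=(B-B_0)A_0-B_0(A-A_0)\in\Pol_{n_\theta-1}.
\end{equation}
If $Q=0$, then $A_0$ divides $A-A_0\in\Pol_{n-1}$, so $\bt=\bt_0$. By a dimension count, $\bt-\bt_0\mapsto Q$ is a linear bijection. Moreover,
\begin{equation}
\label{eq:diff}
\bF(\bt)-\bF(\bt_0)=\bL\Big(\frac{Q}{AA_0}\Big),\qquad \bJ(\bt_0)(\bt-\bt_0)=\bL\Big(\frac{Q}{A_0^2}\Big).
\end{equation}
If either vector vanishes, then $Q$ vanishes at every isolated node. A class with several nodes instead imposes an equation in which, for the first vector, the unknown denominator $A$ remains present.

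\section{Line counts for almost all amplitudes and phases}
\label{sec:count}

Theorem~\ref{thm:count} shows that overlap costs exactly one line, regardless of how many frequencies are involved. This is Contribution~\ref{c2}. Part (a) adapts a standard dimension count of the kind used in \cite{acs,sontag}. Part (b) shows that no overlap pattern avoids the extra line.

\begin{theorem}
\label{thm:count}
Fix $h$ and the input frequencies, and consider the condition
\begin{equation}
\label{eq:count}
r\ge\begin{cases}n_\theta,&\text{if }r_1=r,\\ n_\theta+1,&\text{if }r_1<r.\end{cases}
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:count} holds, each $\bt_0\in\Theta_*$ is regular for almost every admissible $\bc$.
\item If \eqref{eq:count} fails, identifiability fails on a nonempty open set of pairs $(\bt_0,\bc)$ with $\bt_0\in\Theta_*$ and $\bc$ admissible.
\item A given $\bt_0\in\Theta_*$ is identifiable for every admissible $\bc$ if and only if $r_1\ge n_\theta$.
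\end{enumerate}
\end{theorem}

\begin{proof}
If $r_1\ge n_\theta$, then \eqref{eq:diff} shows that every $\bt_0\in\Theta_*$ is regular for every $\bc$. This proves sufficiency in (c), and (a) when $r_1=r$.

\emph{Part (a).} Let $r\ge n_\theta+1$, and fix a collection of $k$ classes. Consider the $\bt\in\Theta\setminus\{\bt_0\}$ for which $Q$ vanishes identically on exactly these classes. They form a semialgebraic set of dimension at most $n_\theta-k$. For each such $\bt$, the equation $\bL(Q/(AA_0))=\mathbf 0$ consists of $r-k$ nontrivial linear equations in $\bc$. They have disjoint supports and are permuted by conjugation, so they define a subspace of real codimension $r-k$. The solutions $(\bt,\bc)$ thus have dimension at most
\[
(n_\theta-k)+(2M+1)-(r-k)\le2M .
\]
Their projection on $\bc$ is null, and there are finitely many collections. The same count for $\bL(Q/A_0^2)=\mathbf 0$, with $Q\neq0$ real, gives the rank condition.

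\emph{Necessity in (c).} Let $r_1<n_\theta$, and let $\Pi$ be the real monic polynomial whose zeros are the isolated nodes. Suppose that $H$ is a real rational function, finite on $\Xi$, that vanishes at the isolated nodes and at no other node. Consider
\[
W(H)=\{\bc\in\C^{\Xi}:\bL(H)=\mathbf 0\}.
\]
No coordinate vanishes identically on $W(H)$, because each nontrivial equation involves at least two coordinates. Also, $W(H)$ is the complexification of its real subspace $\{c_{\bar\xi}=\bar c_\xi\}$. Hence:
\begin{equation}
\label{eq:dense}
\text{a polynomial that is not identically zero on $W(H)$ is nonzero at some admissible }\bc\in W(H).
\end{equation}
Choose $\bt$ with $Q=\epsilon\Pi$ in \eqref{eq:Q}. For small real $\epsilon\ne0$ it belongs to $\Theta$. By \eqref{eq:dense}, $W(Q/(AA_0))$ contains an admissible vector, for which \eqref{eq:ident} fails.

\emph{Part (b).} If $r<n_\theta$, take the open set of pairs on which the rank of $\bJ$ is maximal. There, the fibres of $\bF$ have positive dimension by the constant rank theorem.

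It remains to treat $r=n_\theta$ with $k:=r-r_1\ge1$. Let $\Cl_1,\dots,\Cl_k$ be the classes with several nodes, and pick distinct $\xi_q,\eta_q\in\Cl_q$. Given $\bt_1$ with coprime $A_1,B_1$ and given $R\in\Pol_{k-1}$, define $\bt_0$ by $B_0A_1-B_1A_0=\Pi R$. By \eqref{eq:Q}, $\bt_0$ is a rational function of $(\bt_1,R)$. Put $H=\Pi R/(A_0A_1)$ and $T=A_0/A_1$. Define $\bc^*\in W(H)$ by
\[
c^*_{\xi_q}=R(\eta_q)\frac{A_0A_1}{\Pi}(\xi_q),\qquad c^*_{\eta_q}=-R(\xi_q)\frac{A_0A_1}{\Pi}(\eta_q),
\]
with value 1 at isolated nodes and 0 at the remaining nodes. For these weights, \eqref{eq:diff} identifies the kernel of $\bJ(\bt_1)$ with the polynomials $\Pi S$, $S\in\Pol_{k-1}$, such that
\begin{equation}
\label{eq:kernel}
R(\eta_q)T(\xi_q)S(\xi_q)=R(\xi_q)T(\eta_q)S(\eta_q),\qquad q=1,\dots,k .
\end{equation}
The determinant $\Delta$ of this square system is rational in $(\bt_1,R)$. We find a complex point at which it is nonzero.

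Take $B_1=1$, $A_1=\prod_j(s-\lambda_j)$ with distinct $\lambda_j\notin\Xi$, and $R=\epsilon R_*$ with $R_*=\prod_{q<k}(s-\xi_q)$. Partial fractions give
\[
T(s)=1-\epsilon\sum_{j=1}^n\frac{(\Pi R_*)(\lambda_j)}{A_1'(\lambda_j)(s-\lambda_j)} .
\]
As $\lambda_1\to\xi_k$, the sum is unbounded at $s=\xi_k$ and bounded at $s=\eta_k$. Choose $\lambda_1$ close to $\xi_k$ and then $\epsilon\neq0$ small. Then $T(\xi_k)\ne T(\eta_k)$, and $T$ has no zero in $\Xi$. The first $k-1$ equations in \eqref{eq:kernel} make $S$ a multiple of $R_*$, and the last forces $S=0$. Thus $\Delta\not\equiv0$.

The real pairs $(\bt_1,R)$ with $\bt_1,\bt_0\in\Theta_*$ form a nonempty open set. Pick one for which $\Delta\ne0$ and $R$ has no zero in $\Xi$. Then $\bt_0\neq\bt_1$, and $\det\bJ(\bt_1)$ is a polynomial in $\bc$ that is nonzero at $\bc^*\in W(H)$. By \eqref{eq:dense}, some admissible $\bc$ satisfies $\bF(\bt_1)=\bF(\bt_0)$ and $\det\bJ(\bt_1)\ne0$. By the implicit function theorem, a second solution near $\bt_1$ persists under all small changes of $(\bt_0,\bc)$.
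\end{proof}

\begin{corollary}
Assume \eqref{eq:count}. For each $\bt_0\in\Theta_*$ and almost every admissible $\bc$, the estimator is strongly consistent over every compact subset of $\Theta$ containing $\bt_0$. For almost every admissible $\bc$, the estimator over all of $\Theta$ is strongly consistent and satisfies \eqref{eq:clt} at almost every $\bt_0$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:stat} and~\ref{thm:count}(a). For the second claim, apply Fubini's theorem to the semialgebraic set of regular pairs.
\end{proof}

\section{From almost all inputs to every input}
\label{sec:every}

Theorem~\ref{thm:count}(a) gives no guarantee for a prescribed input. Even the common design with equal amplitudes and random phases lies in a null set of vectors $\bc$. We now fix $\bc$. By Theorem~\ref{thm:count}(c), exceptional systems must then be allowed whenever $r_1<n_\theta$.

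\subsection{Auxiliary results}

Lemmas~\ref{lem:hermite} and~\ref{lem:mobius} are classical, and their short proofs are included for completeness. The latter expresses the uniqueness of the rational normal curve through $k+3$ points \cite[Lecture~1]{harris}.

\begin{lemma}
\label{lem:hermite}
Let $\mathcal V$ be a finite-dimensional space of rational functions, and let $k_1+\dots+k_n\le\dim\mathcal V$. For generic $\bl\in\C^n$, the values $g^{(i)}(\lambda_j)$, $0\le i<k_j$, can be prescribed arbitrarily by a choice of $g\in\mathcal V$.
\end{lemma}

\begin{proof}
Choose the points in turn. The functions annihilated by the conditions at $\lambda_1,\dots,\lambda_{j-1}$ form a space of dimension at least $k_j$. The Wronskian of $k_j$ independent elements of this space is not identically zero. Choose $\lambda_j$ away from its zeros and from the poles of $\mathcal V$. The resulting conditions are independent. Thus some maximal minor, which is rational in $\bl$, is not identically zero.
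\end{proof}

We apply this lemma to the functions
\begin{equation}
\bg(\lambda)=\bL\Big(\frac1{s-\lambda}\Big),\qquad\text{that is,}\qquad \gamma_q(\lambda)=\sum_{\xi\in\Cl_q}\frac{c_\xi}{\xi-\lambda}.
\end{equation}
If $\nu\ge1$, let $\mathcal T=\C^r$. If $\nu=0$, assume $\bL(1)\ne\mathbf 0$ and let $\mathcal T=\{\tv:\tv^\top\bL(1)=0\}$. Since the $\gamma_q$ have disjoint nonempty sets of poles,
\begin{equation}
\label{eq:V}
\mathcal V=\{\tv^\top\bg+\psi:\ \tv\in\mathcal T,\ \psi\in\Pol_{\nu-2}\}\qquad\text{has dimension }r+\nu-1 .
\end{equation}
Let $A=\prod_j(s-\lambda_j)$ have distinct zeros outside $\Xi$. Expand $H\in\Pol_{n+m}/A^2$ as
\[
H=\alpha_0+\sum_{j=1}^n\Big(\frac{\alpha_j}{s-\lambda_j}+\frac{\beta_j}{(s-\lambda_j)^2}\Big).
\]
At infinity $H=O(s^{-\nu})$. Hence $\alpha_0=0$ if $\nu\ge1$, and the residues of $\psi H$ sum to zero for $\psi\in\Pol_{\nu-2}$. Consequently, for $g=\tv^\top\bg+\psi\in\mathcal V$,
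\begin{equation}
\label{eq:pairing}
\tv^\top\bL(H)=\sum_{j=1}^n\big(\alpha_jg(\lambda_j)+\beta_jg'(\lambda_j)\big).
\end{equation}

\begin{lemma}
\label{lem:rank}
Let $\bL$ be defined by $r\ge n+m+1$ disjoint nonempty finite classes and any nonzero complex weights, with $\bL(1)\neq\mathbf 0$ if $m=n$. Then $\bL$ is injective on $\Pol_{n+m}/A^2$, and hence on $\Pol_m/A$, for generic monic $A$ of degree $n$.
\end{lemma}

\begin{proof}
Here $\dim\mathcal V\ge2n$. If $\bL(H)=\mathbf 0$, then \eqref{eq:pairing} and Lemma~\ref{lem:hermite} give $\alpha_j=\beta_j=0$ for $j\ge1$. Finally $\alpha_0=0$, either because $\nu\ge1$ or because $\bL(1)\ne\mathbf 0$.
\end{proof}

\begin{lemma}
\label{lem:mobius}
Let $k\ge1$ and $K\ge k+3$. Let $x_1,\dots,x_K\in\C$ be distinct, and likewise $y_1,\dots,y_K$. Suppose that a linear bijection $T$ of $\Pol_k$ satisfies $(TP)(y_j)=w_jP(x_j)$ for all $P$ and $j$, with $w_j\ne0$. Then $y_j=\tau(x_j)$ for a M\"obius map $\tau$. If $P$ and $TP$ have degree $k$, then $\tau$ maps the zeros of $P$ onto those of $TP$.
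\end{lemma}

\begin{proof}
Take any four indices and a set $I$ of $k-1$ other indices. The map $T$ sends $\Pol_1\prod_{i\in I}(s-x_i)$ onto $\Pol_1\prod_{i\in I}(s-y_i)$, and so induces a bijection $T_1$ of $\Pol_1$. For $j\notin I$ we get $x_j=(T_1s)(y_j)/(T_11)(y_j)$. Thus all cross-ratios of the two families agree, and $\tau$ exists.

Write $\tau^{-1}=\alpha_1/\alpha_2$ with $\alpha_i\in\Pol_1$, and set $T_\tau P=\alpha_2^k\,(P\circ\tau^{-1})$. The evaluations at the $x_j$ are eigenvectors of the transpose of $T_\tau^{-1}T$. Any $k+1$ of them form a basis, in which each further one has only nonzero coordinates. All eigenvalues therefore coincide, and $T$ is a multiple of $T_\tau$.
\end{proof}

The next lemma deals with all-pole models $G=1/P$. It shows that a local ambiguity extends to a global linear one.

\begin{lemma}
\label{lem:allpole}
Let $n\ge3$ and $r\ge n+2$. Let $\Psi$ be an algebraic biholomorphic map between connected open subsets of $\Pol_n$. Suppose that it is locally homogeneous of degree one and that $\bL(1/\Psi(P))=\bL(1/P)$. Then $\Psi$ is the restriction of a linear bijection. Moreover, $(\Psi P)(\tau(\xi))=w_\xi P(\xi)$ for a permutation $\tau$ of $\Xi$ and constants $w_\xi\ne0$.
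\end{lemma}

\begin{proof}
Write $\tilde P=\Psi(P)$ and $L_q(1/P)=E_q(P)/D_q(P)$, where
\[
D_q(P)=\prod_{\xi\in\Cl_q}P(\xi),\qquad E_q(P)=\sum_{\xi\in\Cl_q}c_\xi\prod_{\eta\in\Cl_q\setminus\{\xi\}}P(\eta).
\]

\emph{(i) Coprimality.} For $\xi\in\Cl_q$, the restriction of $E_q$ to the hyperplane $P(\xi)=0$ is $c_\xi\prod_{\eta\in\Cl_q\setminus\{\xi\}}P(\eta)\not\equiv0$. So $D_q$ and $E_q$ are coprime. Suppose that $E_q$ and $E_{l}$, $l\ne q$, have a nonconstant common factor. It is homogeneous, and its restriction to this hyperplane divides the product above. Hence it vanishes on a subspace $P(\xi)=P(\eta)=0$ with $\eta\in\Cl_q\setminus\{\xi\}$. As $n\ge3$, this subspace contains $P=(s-\xi)(s-\eta)(s-\lambda)$ for all $\lambda$. But for these $P$, the function $\lambda\mapsto L_l(1/P)$ has poles on $\Cl_l$ and is not identically zero. Thus $E_q$ and $E_l$ are coprime.

\emph{(ii) Numerators and denominators are preserved separately.} Being algebraic, $\Psi$ continues outside a hypersurface with finitely many branches. All of them satisfy
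\begin{equation}
\label{eq:cross}
E_q(\tilde P)D_q(P)=E_q(P)D_q(\tilde P).
\end{equation}
Let $f$ be a rational function of $(P,\tilde P)$. The elementary symmetric functions of its values over the branches are rational in $P$. Suppose that these values are bounded near each point outside an algebraic set of codimension at least two. Then the symmetric functions have no polar hypersurface and are polynomials. It follows that $f$ is locally bounded everywhere, and that it is constant if it is homogeneous of degree zero.

Suppose that $P_k\to P_*$ while branch values $\tilde P_k$ tend to infinity. Along a subsequence, $\tilde P_k/\|\tilde P_k\|\to\tilde P_*\ne0$. Dividing \eqref{eq:cross} by $\|\tilde P_k\|^{|\Cl_q|}$ gives $E_q(P_*)D_q(\tilde P_*)=0$ for all $q$. Since $\tilde P_*$ has at most $n\le r-2$ zeros, two of the $E_q$ vanish at $P_*$. By (i), such $P_*$ lie in codimension at least two. Hence all branches of $\tilde P$ are locally bounded everywhere.

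The function $D_q(\tilde P)/D_q(P)=E_q(\tilde P)/E_q(P)$ is then locally bounded outside $\{D_q=E_q=0\}$, which has codimension at least two. It is homogeneous of degree zero, so it is a constant $\kappa_q$. Since $\Psi$ is open, $\kappa_q\neq0$. Thus the polynomial map $\Phi=(D_q,E_q)_{q=1}^r$ satisfies
\begin{equation}
\label{eq:Phi}
\Phi(\tilde P)=\mathbf K\Phi(P)
\end{equation}
for a constant invertible diagonal matrix $\mathbf K$.

\emph{(iii) The set $\Sigma$ on which $\dd\Phi$ is not injective has codimension at least two.} Let $\bL^1$ and $\bg^1$ be $\bL$ and $\bg$ with all weights replaced by 1. Note that $L^1_q(1)\ne0$ for each $q$. Let $\delta\in\ker\dd\Phi(P)$ and $H=\delta/P$. Differentiating $\log D_q$ and $E_q/D_q$ shows that
\begin{equation}
\label{eq:two}
L_q^1(H)=0,\qquad L_q(H/P)=0\qquad\text{whenever }D_q(P)\ne0 .
\end{equation}
The algebraic cone $\Sigma$ is proper by Lemma~\ref{lem:rank}. Suppose it has a component of codimension one. This component is the zero set of a homogeneous polynomial, so it meets each plane $\Pol_1\prod_{j<n}(s-\lambda_j)$ in a nonzero point. On a small polydisc of generic $(\lambda_1,\dots,\lambda_{n-1})$ we can therefore choose, holomorphically,
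\[
P=\alpha\prod_{j<n}(s-\lambda_j)\in\Sigma,\qquad 0\neq\delta\in\ker\dd\Phi(P),
\]
where either $\alpha=1$, or $\alpha=s-\lambda_n$ with $\lambda_n$ a function of the other zeros. We shrink the polydisc as needed and distinguish three cases.

\emph{Case 1: $\lambda_n$ is a fixed node $\xi\in\Cl_q$.} The derivative of $D_q$ gives $\delta(\xi)=0$, so $H=\beta_0+\sum_{j<n}\beta_j/(s-\lambda_j)$. The functions $g=\tv^\top\bg^1$ with $t_q=0$ and $\tv^\top\bL^1(1)=0$ form a space of dimension $r-2\ge n$. By \eqref{eq:two}, they satisfy $\sum_{j<n}\beta_jg(\lambda_j)=0$. Lemma~\ref{lem:hermite} shows that $H$ is constant, and then \eqref{eq:two} gives $H=0$, a contradiction.

In the other cases we may assume that $P$ has no zero in $\Xi$. We show that $\alpha$ and, after rescaling $\delta$, also $H$ are independent of $\lambda_2$.

\emph{Case 2: $\alpha$ is any other fixed polynomial.} Write $H=\beta/\alpha+\sum_{j<n}\beta_j/(s-\lambda_j)$ with $\beta\in\Pol_1$. The functions $\tv^\top\bg^1$ with $\tv^\top\bL^1(\Pol_1/\alpha)=\{0\}$ form a space of dimension at least $r-2$. As before, all $\beta_j$ vanish. So $H$ lies in the kernel of $\bL^1$ on the fixed plane $\Pol_1/\alpha$. This kernel does not contain 1 and is therefore a line. Thus $H$ can be taken to be fixed.

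\emph{Case 3: $\lambda_n$ is not constant.} Let $\mathcal W=\{\tv^\top\bg^1:\tv^\top\bL^1(1)=0\}$, of dimension $r-1\ge n+1$. If $\lambda_n\equiv\lambda_j$ for some $j<n$, then \eqref{eq:two} is a linear relation on $\mathcal W$ among $g(\lambda_1),\dots,g(\lambda_{n-1}),g'(\lambda_j)$, and Lemma~\ref{lem:hermite} again forces $H=0$. So we may take the zeros distinct and write $H=\beta_0+\sum_{j=1}^n\beta_j/(s-\lambda_j)$. The same lemma gives $\beta_n\ne0$. Normalizing $\beta_n=-1$, we obtain
\begin{equation}
\label{eq:trisecant}
g(\lambda_n)=\sum_{j=1}^{n-1}\beta_jg(\lambda_j),\qquad g\in\mathcal W .
\end{equation}
As $\lambda_n$ is not constant, some coefficient on the right is nonzero, say $\beta_1$. Differentiate \eqref{eq:trisecant} with respect to $\lambda_i$, and then take $g$ vanishing at $\lambda_1,\dots,\lambda_{n-1}$. This gives
\[
g'(\lambda_n)\,\partial_i\lambda_n=\beta_ig'(\lambda_i),\qquad i<n .
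\]
For $1<j<n$, Lemma~\ref{lem:hermite} lets us also prescribe $(g'(\lambda_1),g'(\lambda_j))$. The choice $(1,0)$ gives $g'(\lambda_n)\ne0$ and hence $\partial_j\lambda_n=0$. The choice $(0,1)$ then gives $\beta_j=0$. Thus $\lambda_n$ depends only on $\lambda_1$. So does $\beta_1$, by \eqref{eq:trisecant}, and so does $\beta_0$, by \eqref{eq:two}.

In Cases 2 and 3, the identity $\bL(H/P)=\mathbf 0$ now involves $\lambda_2$ only through the factor $s-\lambda_2$ of $P$. Taking residues in $\lambda_2$ shows that $H$ vanishes at all nodes. Then $\delta\in\Pol_n$ has more than $n$ zeros, a contradiction. This proves (iii).

\emph{(iv) Linearity.} The homogeneous polynomials $D_q$ have no common zero other than $0$, since $r>n$. Hence $\Phi$ is proper and has finite fibres. By (iii), the $P$ with $\mathbf K\Phi(P)\in\Phi(\Sigma)$ are contained in an algebraic set $\Sigma^*$ of codimension at least two.

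We claim that $\Psi$ continues along every path avoiding $\Sigma^*$. Suppose it has been continued up to, but not including, an endpoint $P_*$. By \eqref{eq:Phi}, $\tilde P$ stays bounded, and its limit points form a connected subset of a finite fibre. So $\tilde P$ converges to some $\tilde P_*\notin\Sigma$. Near $\tilde P_*$ the immersion $\Phi$ has a holomorphic left inverse $\Lambda$, and $P\mapsto\Lambda(\mathbf K\Phi(P))$ continues $\Psi$ through $P_*$. This proves the claim.

By the monodromy theorem and Remark~\ref{rem:facts}, $\Psi$ extends to an entire map. It is homogeneous of degree one, hence linear, and it is invertible. Finally, unique factorization in $D_q(\Psi P)=\kappa_qD_q(P)$ gives $\tau$ and the $w_\xi$, because evaluations at distinct nodes are not proportional.
\end{proof}

\subsection{Consistency for arbitrary amplitudes and phases}

We can now prove Contribution~\ref{c3}. The idea is that an ambiguity on a set of positive measure must move all poles by one M\"obius map, which stability and the input offset then force to be the identity. The comparison of second derivatives in Step~2 is in the spirit of \cite{cc1,cc2}, and for $\nu\le1$ identifiability can also be deduced from those works.

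\begin{theorem}
\label{thm:main}
Suppose that
\begin{equation}
\label{eq:main}
r\ge n_\theta+1,\qquad r_1+\nu\ge3,\qquad (m,n,r)\ne(0,2,4).
\end{equation}
Then, for every admissible $\bc$, almost every $\bt_0\in\Theta$ is regular. For almost every $\bt_0$, the estimator that minimizes $V_N$ over all of $\Theta$ converges to $\bt_0$ with probability 1 and satisfies \eqref{eq:clt}.
\end{theorem}

\begin{proof}
If $\nu=0$, there is an isolated node, so $\bL(1)\ne\mathbf 0$. Lemma~\ref{lem:rank} and \eqref{eq:diff} show that $\bJ$ generically has full column rank. By Theorem~\ref{thm:stat}, it remains to prove identifiability almost everywhere. By Theorem~\ref{thm:count}(c) we may assume $r_1<r$, so that $|\Xi|\ge r+1$.

\emph{Step 1: An analytic ambiguity.} Suppose that the semialgebraic set of unidentifiable points is not null. By Remark~\ref{rem:facts}, on some open subset of $\Theta$ there is an analytic algebraic map $\Psi$ with
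\begin{equation}
\label{eq:Psi}
\tilde\bt:=\Psi(\bt)\in\Theta,\qquad\tilde\bt\ne\bt,\qquad\bF(\tilde\bt)=\bF(\bt).
\end{equation}
We may assume that $\bJ(\bt)$ has full column rank there. Then $\bJ(\tilde\bt)\,\dd\Psi=\bJ(\bt)$ shows that $\dd\Psi$ is invertible. After shrinking the domain, both $\bt$ and $\tilde\bt$ are therefore generic. In particular, both models are coprime with simple poles, and at both of them the conclusions of Lemma~\ref{lem:rank}, and of Lemma~\ref{lem:hermite} for the space \eqref{eq:V}, hold.

Let $\lambda_j,\rho_j$ be the poles and residues of $B/A$, and $\mu_j,\tilde\rho_j$ those of the second model $\tilde B/\tilde A$. Extend $\Psi$ holomorphically to a small polydisc in the coordinates $(\bl,B)$, centred at a real model. The identity $\bF\circ\Psi=\bF$ persists. By \eqref{eq:pairing}, for $g=\tv^\top\bg+\psi\in\mathcal V$,
\begin{equation}
\label{eq:sum}
\tv^\top\bF(\bt)=\sum_j\rho_jg(\lambda_j)=\sum_j\tilde\rho_jg(\mu_j).
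\end{equation}
For fixed poles, a dimension count shows that, as $B$ ranges over $\Pol_m$, the residue vector fills the space
\begin{equation}
\label{eq:res}
\Big\{\bm\rho\in\C^n:\ \sum_j\rho_j\psi(\lambda_j)=0\text{ for all }\psi\in\Pol_{\nu-2}\Big\}.
\end{equation}
Steps 2--4 establish the following statement:
\begin{equation}
\label{eq:claim}
\text{a fixed M\"obius map $\tau$ permutes $\Xi$ and maps the zeros of $A$ onto those of $\tilde A$.}
\end{equation}

\emph{Step 2: The poles move one at a time if $m\ge1$ or $n\le2$.} Fix $\bl$. Since $\dim\mathcal V\ge2n+1$, none of the functionals $g\mapsto g''(\lambda_j)$ is zero on the subspace of $\mathcal V$ defined by $g(\lambda_i)=g'(\lambda_i)=0$, $i=1,\dots,n$. So some $g=\tv^\top\bg+\psi$ has zeros of order exactly two at all $\lambda_j$. By \eqref{eq:sum}, the function $f=\tv^\top\bF$ has a critical point at $(\bl,B)$ for every $B$, with Hessian $\sum_j\rho_jg''(\lambda_j)\,\dd\lambda_j^2$.

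Since $f\circ\Psi=f$, the point $\tilde\bt$ is also critical for $f$. The derivative with respect to $\tilde B$ vanishes there. By \eqref{eq:res} at the poles $\mu_j$, some $\tilde g=\tv^\top\bg+\tilde\psi$ with $\tilde\psi\in\Pol_{\nu-2}$ thus vanishes at all $\mu_j$. Writing $f=\sum_j\tilde\rho_j\tilde g(\mu_j)$ near $\tilde\bt$ and differentiating in $\mu_j$ gives $\tilde g'(\mu_j)=0$. Hessians at critical points transform as quadratic forms, so
\begin{equation}
\label{eq:hess}
\sum_j\rho_jg''(\lambda_j)\,\dd\lambda_j^2=\sum_j\tilde\rho_j\tilde g''(\mu_j)\,\dd\mu_j^2 .
\end{equation}
The left side has rank $n$, so all coefficients on the right are nonzero. Comparing kernels shows that $\bm\mu$ does not depend on $B$. Neither does $\tilde g$, since $\tilde\psi$ is fixed by interpolation at the $\mu_j$.

Thus \eqref{eq:hess} provides nondegenerate quadratic forms on $\C^n$ that are diagonal both in $\dd\bl$ and in $\dd\bm\mu$. Two of them can be chosen so that the $n$ ratios of their diagonal entries are distinct:
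\begin{itemize}
\item If $m\ge1$, keep $g$ and choose numerators $B_1,B_2$ in the polydisc with distinct ratios $B_2(\lambda_j)/B_1(\lambda_j)$.
\item If $(m,n)=(0,2)$, then $r\ge5$ by \eqref{eq:main}. So $\dim\mathcal V\ge6$, and $g''(\lambda_1),g''(\lambda_2)$ can be chosen freely.
\item If $n=1$, there is nothing to arrange.
\end{itemize}
The generalized eigenvectors of such a pair are unique up to order and scale, and both systems of coordinate axes consist of them. Hence $\partial\bm\mu/\partial\bl^\top$ has exactly one nonzero entry in each row and column. By continuity their positions are constant. After relabelling, and using \eqref{eq:hess} once more,
\begin{equation}
\label{eq:split}
\mu_j=\tau_j(\lambda_j),\qquad\tilde\rho_j=w_j(\bl)\rho_j,
\end{equation}
with $\tau_j$ and $w_j\ne0$ holomorphic. By linearity, \eqref{eq:sum} gives
\begin{equation}
\label{eq:linear}
\sum_j\rho_j\big(g(\lambda_j)-w_jg(\mu_j)\big)=0\qquad\text{for all $g\in\mathcal V$ and all $\bm\rho$ in \eqref{eq:res}.}
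\end{equation}

\emph{Step 3: Proof of \eqref{eq:claim} if $m\ge1$ or $n\le2$.}

\emph{Case $\nu\le1$.} The space \eqref{eq:res} is $\C^n$, so $g(\lambda_j)=w_jg(\mu_j)$ for all $g\in\mathcal V$. If $\nu=1$, there are isolated nodes $\xi_1,\xi_2$, and $\mathcal V$ contains $g_i=1/(\xi_i-\lambda)$, $i=1,2$. If $\nu=0$, there is a third isolated node $\xi_3$, and $\mathcal V$ contains $g_i=1/((\xi_i-\lambda)(\xi_3-\lambda))$. In both cases $g_1/g_2$ is a M\"obius map taking equal values at $\lambda_j$ and $\mu_j$. So \eqref{eq:claim} holds with the identity map.

\emph{Case $\nu=2$.} The space \eqref{eq:res} is $\{\sum_j\rho_j=0\}$. Taking $g=1$ in \eqref{eq:linear} shows that all $w_j$ equal one function $w$. Then, for $i\ne j$,
\[
w^{-1}\big(g(\lambda_i)-g(\lambda_j)\big)=g(\tau_i(\lambda_i))-g(\tau_j(\lambda_j)).
\]
Applying $\partial_i\partial_j$ gives
\[
\partial_i\partial_j(w^{-1})\big(g(\lambda_i)-g(\lambda_j)\big)+\partial_j(w^{-1})g'(\lambda_i)-\partial_i(w^{-1})g'(\lambda_j)=0 .
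\]
By Lemma~\ref{lem:hermite}, $w$ is constant. The vector $\bg(\lambda_j)-w\bg(\tau_j(\lambda_j))$ is the same for all $j$, so it is a constant $\mathbf e$. Its entry at an isolated node shows that all $\tau_j$ equal one M\"obius map $\tau$. The identity $\bg=w\,\bg\circ\tau+\mathbf e$ then holds on the Riemann sphere. The poles of $\bg$ are exactly the nodes, so $\tau$ permutes $\Xi$.

\emph{Case $\nu\ge3$.} Here $m\ge1$ and $n\ge m+3\ge4$. For fixed $\bl$, \eqref{eq:split} makes $\tilde B(\mu_j)$ a fixed nonzero multiple of $B(\lambda_j)$. So $B\mapsto\tilde B$ extends to a linear bijection of $\Pol_m$, and Lemma~\ref{lem:mobius} gives a M\"obius map $\tau$ with $\tau(\lambda_j)=\tau_j(\lambda_j)$ for all $j$. Any three of these equations determine $\tau$. As $n\ge4$, it is independent of each $\lambda_i$.

By linearity in $B$, we have $\bL(1/A)\in\bL(\Pol_m/\tilde A)$, where $\tilde A=\prod_j(s-\tau(\lambda_j))$. Where $\bL$ is injective on $\Pol_m/\tilde A$, this inclusion is the vanishing of minors that are rational in $\bl$. It therefore holds for generic $\bl\in\C^n$.

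Suppose that $\xi\in\Cl_q$ and $\tau(\xi)\notin\Xi$. Fix generic $\lambda_2,\dots,\lambda_n$, put $A_1=\prod_{j\ge2}(s-\tau(\lambda_j))$, and let $\lambda_1\to\xi$. We can write
\[
\bL(1/A)=\bL\big(S/(\alpha A_1)\big),\qquad S\in\Pol_m,
\]
where $\alpha$ is a multiple of $s-\tau(\lambda_1)$, scaled to converge to some $\alpha_*\in\Pol_1$ without zeros in $\Xi$. (If $\tau(\xi)=\infty$, then $\alpha_*$ is a nonzero constant.) Apply Lemma~\ref{lem:rank} to the $r-1$ classes other than $\Cl_q$, with weights $c_\eta/\alpha_*(\eta)$ and orders $(m,n-1)$. It shows that $S\mapsto(L_l(S/(\alpha_*A_1)))_{l\ne q}$ is injective. The entries $L_l(1/A)$, $l\neq q$, stay bounded, so $S$ stays bounded. Then $L_q(1/A)$ stays bounded too, although it has a pole at $\lambda_1=\xi$. Thus $\tau$ permutes $\Xi$.

\emph{Step 4: Proof of \eqref{eq:claim} if $m=0$ and $n\ge3$.} Use $P=A/B\in\Pol_n$ as coordinate. The map $P\mapsto\bL(1/P)$ is homogeneous of degree $-1$, and it is locally injective near $\Psi(P)$ by Step~1. Hence $\Psi$ is locally homogeneous of degree one. Lemma~\ref{lem:allpole} applies because $r\ge n+2$. Since $|\Xi|\ge n+3$, Lemma~\ref{lem:mobius} with $k=n$ then gives \eqref{eq:claim}.

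\emph{Step 5: The map $\tau$ is the identity.} It permutes at least three points of the imaginary axis, so it preserves $\ii\R\cup\{\infty\}$. Let $\bar\tau$ be obtained by conjugating its coefficients. For real $\bt$, both $A$ and $\tilde A$ are real, so $\prod_j(\bar\tau(\lambda_1)-\tau(\lambda_j))=0$. This identity extends to nearby complex $\bt$, and one factor must vanish identically. The $\lambda_j$ are independent variables, so it is the factor with $j=1$. Hence $\bar\tau=\tau$, and $\tau$ also preserves $\R\cup\{\infty\}$.

It follows that $\tau$ preserves $\{0,\infty\}$. Since $0$ is a node and $\infty$ is not, $\tau(s)=\kappa s$ with $\kappa$ real. As $\tau$ permutes $\Xi$, we have $\kappa=\pm1$, and stability of both models gives $\kappa=1$. Thus $\tilde A=A$, and Lemma~\ref{lem:rank} gives $\tilde B=B$. This contradicts \eqref{eq:Psi}.
\end{proof}

For $\nu\ge3$, condition \eqref{eq:main} reduces to $r\ge n_\theta+1$. For $\nu=2$, the condition on $r_1$ is met when no $\omega_\ell$ aliases to zero. For $\nu=1$, it is met when one nonzero input frequency is free of overlap, since that frequency supplies two isolated nodes.

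\begin{remark}
By Lemma~\ref{lem:rank}, for strictly proper models the matrix $\bJ^\hop\bJ$ is generically nonsingular as soon as $r\ge n_\theta$, whatever the input. A rank test on the information matrix therefore does not detect the failure at $r=n_\theta$ in Theorem~\ref{thm:count}(b), or the failure in Section~\ref{sec:many} below.
\end{remark}

\section{Examples}
\label{sec:examples}

The following exact calculations illustrate the role of each condition.

\subsection{As many lines as parameters}

Let $G=b/(s+a)$ with $a>0$, $u(t)=1+\sin t$, and $h=\pi$. Then $r=n_\theta=2$, $r_1=1$, and
\[
\hat y(kh,\bt)=\frac ba-(-1)^k\frac{b}{1+a^2}.
\]
The stable models $(a,b)$ and $(1/a,b/a^2)$ give the same samples. Theorem~\ref{thm:count}(b) shows that such ambiguities occur, on open sets, for all model orders and all overlap patterns with $r=n_\theta$.

\subsection{Arbitrarily many lines without identifiability}
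\label{sec:many}

Let $h=2\pi$, $K\ge1$, and
\begin{equation}
\label{eq:fold}
u(t)=1+\sum_{k=3}^{K+2}\big[\cos(\varpi_kt)-\cos(t/\varpi_k)\big],\qquad\varpi_k=\frac{k-\sqrt{k^2-4}}2 .
\end{equation}
The $\varpi_k$ are distinct points of $(0,1/2)$, and $\varpi_k+1/\varpi_k=k$. The classes are thus $\{0\}$ and $\{\xi,1/\xi\}$ with $\xi=\pm\ii\varpi_k$, so $r=2K+1$ and $r_1=1$. The entries of $\bL(G)$ are $G(0)$ and $(G(\xi)-G(1/\xi))/2$. All of them are unchanged when $G$ is replaced by
\[
\tilde G(s)=G(0)+G(\infty)-G(1/s).
\]
This model has the Hurwitz denominator $\tilde A=s^nA(1/s)/A(0)$, and $\tilde G(\infty)=G(\infty)$. It therefore belongs to the model set when $\nu\le1$. Since $\tilde A(0)=1/A(0)$, no system with $A(0)\ne1$ is then identifiable, for any $n$ and any $K$.

Taking $\nu=1$ shows that $r_1+\nu\ge3$ cannot be weakened to $r_1+\nu\ge2$. In contrast, for $\nu\ge2$ and $2K\ge n_\theta$, Theorem~\ref{thm:main} shows that the same input \eqref{eq:fold} identifies almost every system.

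\subsection{The Rao--Garnier experiment}

The parametric study in \cite{source} uses $(m,n)=(1,4)$ and the frequencies $\pi/3$, $\pi$, $7\pi/2$ and $5\pi$. With $h=0.5$, only $\pi$ and $5\pi$ overlap. Thus $n_\theta=6$, $\nu=3$, $r=7$ and $r_1=5$, and interpolation at the isolated nodes is not enough.

By Theorem~\ref{thm:main}, almost every system of this structure is estimated consistently for any phases and nonzero amplitudes, including the unit amplitudes used in \cite{source}. By Theorem~\ref{thm:count}(a) and (c), the Rao--Garnier system itself is identifiable for almost all amplitudes and phases, but not for all. By Theorem~\ref{thm:count}(b), a seven-parameter model such as $(m,n)=(2,4)$ is unidentifiable on an open set of systems and inputs. The largest number of parameters that these frequencies identify almost everywhere is therefore six, one less than the count given in \cite{source}.

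\section{Conclusions}
\label{sec:conclusions}

For stable rational models of known orders, overlap after aliasing raises the number of lines needed for almost-everywhere identifiability from $n_\theta$ to exactly $n_\theta+1$. Under \eqref{eq:main}, no randomization of the input is needed: every multisine with nonzero offset gives a strongly consistent and asymptotically normal prediction error estimator for almost every system. With relative degree one and a single isolated node, almost every system can be unidentifiable regardless of the number of lines. It remains to decide the case $(m,n,r)=(0,2,4)$ for every input, which arises only if some input frequency is an odd multiple of $\pi/h$, and to describe all exceptional inputs when $r_1+\nu\le2$.

\begin{thebibliography}{99}

\bibitem{ehrlich} R. Ehrlich, C. Taussig, and D. Abramovitch, ``Identification of sampled data systems at frequencies beyond the Nyquist rate,'' in \emph{Proc. 28th IEEE Conference on Decision and Control}, 1989.

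\bibitem{vanharen} M. van Haren, L. Mirkin, L. Blanken, and T. Oomen, ``Beyond Nyquist in frequency response function identification: Applied to slow-sampled systems,'' \emph{IEEE Control Systems Letters}, vol.~7, 2023.

\bibitem{source} R. A. Gonz\'alez, M. van Haren, T. Oomen, and C. R. Rojas, ``Sampling in parametric and nonparametric system identification: Aliasing, input conditions, and consistency,'' \emph{IEEE Control Systems Letters}, 2024, arXiv:2410.19629.

\bibitem{mimo} R. A. Gonz\'alez, K. Classens, C. R. Rojas, T. Oomen, and H. Hjalmarsson, ``Finite sample MIMO system identification with multisine excitation: Nonparametric, direct, and two-step parametric estimators,'' arXiv:2510.26929, 2025.

\bibitem{acs} P. Breiding, F. Gesmundo, M. Micha{\l}ek, and N. Vannieuwenhoven, ``Algebraic compressed sensing,'' \emph{Applied and Computational Harmonic Analysis}, vol.~65, pp.~374--406, 2023.

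\bibitem{special} F. Gesmundo, A. Grosdos, and A. Uschmajew, ``Identifiability through special linear measurements,'' arXiv:2505.24328, 2025.

\bibitem{sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{Journal of Nonlinear Science}, vol.~12, pp.~553--583, 2002.

\bibitem{cc1} L. Chiantini and C. Ciliberto, ``Weakly defective varieties,'' \emph{Transactions of the American Mathematical Society}, vol.~354, pp.~151--178, 2002.

\bibitem{cc2} L. Chiantini and C. Ciliberto, ``On the concept of $k$-secant order of a variety,'' \emph{Journal of the London Mathematical Society}, vol.~73, pp.~436--454, 2006.

\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

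\bibitem{ljung} L. Ljung, \emph{System Identification: Theory for the User}, 2nd ed. Prentice Hall, 1999.

\bibitem{harris} J. Harris, \emph{Algebraic Geometry: A First Course}. Springer, 1992.

\end{thebibliography}
\end{document}
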